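\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\oP}{o_{\mathcal{P}}(1)}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title[Uniform Validity for Synthetic Decomposition]{A Short Proof of Uniform Validity for Synthetic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inference on a synthetic prediction is delicate because its weights may lie on the boundary of a simplex. The main theorem of Canen and Song's work on synthetic decomposition states that their Bonferroni confidence interval is nonetheless uniformly asymptotically valid. We give a short, self-contained proof. The interval depends on the confidence set for the weights only through its closure, and a dimension count shows that membership in the closure follows from a distance inequality. As a result, the data-dependent degrees of freedom never have to be passed to a limit, and the bootstrap variance need not be consistent. We also show that a nondegeneracy condition, used tacitly in the original proof, cannot be dropped.
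\medskip

{\noindent \textsc{Key words:} Synthetic Decomposition, Simplex-Valued Weights, Uniform Asymptotic Validity, Bootstrap Variance}
\medskip

{\noindent \textsc{JEL Classification: C12, C54}}
\end{abstract}
\maketitle

\section{Introduction}

A region that is considering an untried policy can often learn from regions that have adopted a similar one. Canen and Song (2023), henceforth CS, predict the outcome in such a target region from a weighted average of outcome-policy relationships in the source regions. To measure the uncertainty of the prediction, they invert a test to obtain a confidence set for the weights, and then combine normal intervals over this set. Their main theorem (Theorem 3.1, stated formally as Theorem A.2) says that the resulting interval is asymptotically valid uniformly over the distribution of the data.

The difficulty lies in the test for the weights. Its critical value is a $\chi^2$ quantile whose degrees of freedom are determined by the number of zeros in a projection residual. This number is discontinuous in the data. It also depends on a bootstrap variance matrix, which the assumptions do not force to be consistent.

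In this paper, we remove the count of zeros before taking any limit. The final interval is unchanged if the confidence set for the weights is replaced by its closure. So the test need not accept the true weight. It is enough that it accepts weights arbitrarily close to it, and we may look for them on whichever face of the simplex through the true weight suits us. At a generic point of a face, the degrees of freedom are at least the dimension of that face, whatever the variance estimate. Coverage therefore follows from an inequality for one Lipschitz function, to which a normal approximation applies directly.

We keep the procedure of CS as it is, including the untruncated bootstrap variance, and we do not assume that the synthetic fit is exact. One point in their statement needs to be made explicit. Their proof divides by the asymptotic standard deviation of the prediction and treats it as bounded away from zero, although this is not among the listed assumptions. We state this condition, show that the theorem is false without it, and prove that any positive floor on the scale estimate makes it unnecessary.\medskip

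\noindent \textbf{Related Literature} The proof in CS runs through twelve lemmas and imports its central step from Lemma 3.1 of Canen and Song (2025). That lemma combines the Gaussian result of Al Mohamad, van Zwet, Cator, and Goeman (2020) with a proof that the sample count of zeros eventually agrees with its Gaussian counterpart. Cox and Shi (2023) and Cox, Shi, and Shimizu (2025) establish uniform validity for related tests of more general inequalities. They too must control the rank of the active constraints in the limit. All three limit arguments work with a consistent variance estimator. To cover the bootstrap variance, CS add arguments from Hahn and Liao (2021).

Our contribution is the passage to the closure (Lemma \ref{lem:closure}), which we have not seen elsewhere. It replaces the limit theory for the degrees of freedom, and it makes a lower bound on the bootstrap variance sufficient. The other ingredients are known, and we prove them in the forms that we need. Lemma \ref{lem:gauss} and its monotone likelihood ratio proof are due to Al Mohamad et al.\ (2020); we condition on a ray, a device also used by Cox and Shi (2023). The variance bound in Lemma \ref{lem:scale} is the observation of Hahn and Liao (2021). Canen and Song (2025) already pair an almost sure representation with a Lipschitz bound to approximate their test statistic.

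Section 2 defines the parameter. Section 3 describes the interval and states the theorem, and Section 4 concludes. The Appendix contains the entire proof.

\section{Synthetic Decomposition}

There is a target region $k=0$ and there are source regions $k=1,\dots,K$, with $K\ge2$.\footnote{For $K=1$ the weight is known, and the coverage part (i) of Theorem \ref{thm:main} is not needed.} Let $m_k(x)$ be the conditional average outcome in region $k$ under the new policy at covariate value $x$. (CS write it as $m_k(\mu_k(x,v_{0,T}^*),x)$.) The support of the target covariate $X$ is split into a matched group, on which pre-policy data identify $m_0$, and an unmatched group. Put
\[
q_{k,0}(x)=m_k(x)1\{x\text{ is matched}\},\qquad q_{k,1}(x)=m_k(x)1\{x\text{ is unmatched}\}.
\]
With expectations taken over $X$ under the distribution $P$, define
\begin{equation}\label{eq:moments}
\begin{gathered}
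H_P=\big(\E_P[q_{j,0}q_{k,0}]\big)_{j,k=1}^K,\qquad h_P=\big(\E_P[q_{k,0}q_{0,0}]\big)_{k=1}^K,\\
\theta_P(w)=\E_P[q_{0,0}]+\sum_{k=1}^K w_k\E_P[q_{k,1}].
\end{gathered}
\end{equation}
The weight $w_P$ minimizes $w'H_Pw-2w'h_P$ over $\Delta=\{w\in\R^K:w\ge0,\ \mathbf 1'w=1\}$, and the parameter of interest is $\theta_P(w_P)$. Under the synthetic transferability condition of CS, it equals the mean post-policy outcome in the target region. That condition plays no role below.

\section{Estimation and Confidence Intervals}

\subsection{Estimation}

The data consist of $K+2$ disjoint samples. These are the outcome-covariate pairs $\{W_i:i\in N_k\}$, of size $n_k$, for $k=0,\dots,K$, and the target-period covariates $\{X_i:i\in N_{0,T}\}$, of size $n$. The bootstrap draws with replacement from each sample independently. Write $\Pn$ and $\Pn^*$ for averages over the last sample and over its resample, and $\E^*$ for the bootstrap expectation.

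Let $\hat q_{k,\ell}$ estimate $q_{k,\ell}$, and let $\hat q_{k,\ell}^*$ be its bootstrap version. Replacing $(\E_P,q)$ in (\ref{eq:moments}) by $(\Pn,\hat q)$ gives $\hat H,\hat h,\hat\theta(w)$, and replacing it by $(\Pn^*,\hat q^*)$ gives $\hat H^*,\hat h^*,\hat\theta^*(w)$. Let $\hat w$ minimize $w'\hat Hw-2w'\hat h$ over $\Delta$. Set $\varphi_P(w)=H_Pw-h_P$, and define $\hat\varphi$ and $\hat\varphi^*$ likewise.

\subsection{Confidence Intervals for $\theta_P(w_P)$}

Fix $0<\kappa<\alpha<1$ and put $p=K-1$. Let $B_2$ be a $K\times p$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. Let $\hat V$ be the bootstrap variance of
\[
\hat\gamma^*=\sqrt n\big(\hat\varphi^*(\hat w)-\hat\varphi(\hat w)\big),
\]
and write $\hat\Omega=B_2'\hat VB_2$ and $\|y\|_{\hat\Omega}^2=y'\hat\Omega^{-1}y$. The test statistic is
\[
T(w)=\min\big\{n\|B_2'(\hat\varphi(w)-\lambda)\|_{\hat\Omega}^2:\ \lambda\ge0,\ w'\lambda=0\big\}.
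\]
Denote the minimizer by $\hat\lambda(w)$, and let $\hat d(w)$ count the zero entries of
\[
\hat x(w)=B_2\hat\Omega^{-1}B_2'\big(\hat\varphi(w)-\hat\lambda(w)\big).
\]
For an integer $k$, let $\rho_k$ be the square root of the $(1-\kappa)$-quantile of $\chi^2_{\max\{k,1\}}$. It is nondecreasing in $k$. The confidence set for the weight is\footnote{Any convention may be used when $\hat\Omega$ is singular. This event has vanishing probability.}
\[
\tilde C_{1-\kappa}=\big\{w\in\Delta:\ T(w)\le\rho^2_{p-\hat d(w)}\big\}.
\]

Next, let $\hat\sigma$ be the bootstrap interquartile range of $\hat\tau^*=\sqrt n(\hat\theta^*(\hat w)-\hat\theta(\hat w))$ divided by the interquartile range of $N(0,1)$. With $c$ the $(1-\alpha+\kappa)$-quantile of $\chi_1^2$, the interval of CS is
\begin{equation}\label{eq:CI}
C_{1-\alpha}=\Big\{\theta:\ \inf_{w\in\tilde C_{1-\kappa}}n\big(\hat\theta(w)-\theta\big)^2\le c\,\hat\sigma^2\Big\}.
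\end{equation}

\subsection{Uniform Asymptotic Validity}

Let $\mathcal P$ be a class of distributions, and let $\oP$ denote a term that tends to zero in probability uniformly over $\mathcal P$. The next three assumptions are the parts that we use of Assumptions 3.1--3.3 of CS, which are formalized in their Assumptions A.1--A.6.

\begin{assumption}\label{as:sample}
All observations are independent, and $X_i$, $i\in N_{0,T}$, are copies of $X$. As $n\to\infty$, $n_k/n\to r_k\in(0,\infty)$ for $k=0,\dots,K$.
\end{assumption}

To treat all the moments in (\ref{eq:moments}) at once, add an index $\circ$ with $q_\circ=\hat q_\circ=\hat q_\circ^*=1$. Let $\mathcal I$ be the set of pairs $(a,b)$ of the form $((j,0),(k,0))$ or $((j,\ell),\circ)$, where $0\le j,k\le K$ and $\ell\in\{0,1\}$. Write $e_a=\hat q_a-q_a$ and $e_a^*=\hat q_a^*-\hat q_a$.

\begin{assumption}\label{as:linear}
There is $\delta>0$ such that, for each $(a,b)\in\mathcal I$ with $a=(j,\ell)$, the following hold for some function $\psi_{ab}$, which may depend on $P$.

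(i) For $i\in N_j$, $\E_P[\psi_{ab}(W_i)]=0$. Moreover, $\E_P|\psi_{ab}(W_i)|^{4+\delta}$ and $\E_P|q_a(X)|^{4+\delta}$ are uniformly bounded.

(ii) $\sqrt n\,\Pn[e_a^2]=\oP$, $\sqrt n\,\Pn^*[(e_a^*)^2]=\oP$, and
\begin{align*}
\sqrt n\,\Pn[e_aq_b]&=n_j^{-1/2}\sum_{i\in N_j}\psi_{ab}(W_i)+\oP,\\
\sqrt n\,\Pn^*[e_a^*\hat q_b]&=n_j^{-1/2}\sum_{i\in N_j}\big(\psi_{ab}(W_i^*)-\psi_{ab}(W_i)\big)+\oP.
\end{align*}

(iii) If $b\ne\circ$, then $\sqrt n\,(\Pn^*-\Pn)[\hat q_a\hat q_b-q_aq_b]=\oP$.
\end{assumption}

This assumption determines the asymptotic variances. Let $M$ be the vector with entries $M_{ab}=\E_P[q_aq_b]$, $(a,b)\in\mathcal I$, and let $\hat M$ and $\hat M^*$ be its sample and bootstrap versions. By (\ref{eq:moments}),
\[
\varphi_P(w)=D(w)M\quad\text{and}\quad\theta_P(w)=G(w)M
\]
for a known matrix $D(w)$ and row vector $G(w)$, both affine in $w$. The same identities hold for the sample and bootstrap versions.

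Say that the index $(j,\ell)$ belongs to region $j$, and that $\circ$ belongs to no region. The influence of observation $i$ on $\sqrt n\hat M$ is the vector $\xi_i$ with entries
\[
\xi_{i,ab}=\begin{cases}
n^{-1/2}\big(q_a(X_i)q_b(X_i)-M_{ab}\big),& i\in N_{0,T},\\[3pt]
n_j^{-1/2}\big(\psi_{ab}(W_i)1\{a\text{ in region }j\}+\psi_{ba}(W_i)1\{b\text{ in region }j\}\big),& i\in N_j.
\end{cases}
\]
With $\Sigma_{n,P}=\sum_i\E_P[\xi_i\xi_i']$, the two variances defined in CS are
\[
V_{n,P}=D(w_P)\Sigma_{n,P}D(w_P)'\quad\text{and}\quad\sigma_{n,P}^2=G(w_P)\Sigma_{n,P}G(w_P)'.
\]

\begin{assumption}\label{as:eigen}
For some $\eta>0$, the eigenvalues of $H_P$ and $V_{n,P}$ exceed $\eta$ for all $P\in\mathcal P$ and all large $n$.
\end{assumption}

This makes $w_P$ unique but does not restrict its position in $\Delta$. Finally, the proofs of Lemmas A.13 and A.14 of CS divide $\oP$ remainders by $\sigma_{n,P}$. They thereby use the condition
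\begin{equation}\label{eq:nondeg}
\liminf_{n\to\infty}\inf_{P\in\mathcal P}\sigma_{n,P}>0.
\end{equation}
Part (ii) of the following result is their theorem. We write $\cl$ for closure.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:sample}--\ref{as:eigen}, the following hold.

(i) $\displaystyle\liminf_{n\to\infty}\inf_{P\in\mathcal P}P\{w_P\in\cl\tilde C_{1-\kappa}\}\ge1-\kappa$.

(ii) Under (\ref{eq:nondeg}), $\displaystyle\liminf_{n\to\infty}\inf_{P\in\mathcal P}P\{\theta_P(w_P)\in C_{1-\alpha}\}\ge1-\alpha$.

(iii) The conclusion of (ii) holds without (\ref{eq:nondeg}) if $\hat\sigma$ in (\ref{eq:CI}) is replaced by $\max\{\hat\sigma,s\}$ for any constant $s>0$.
\end{theorem}

The Appendix proves the theorem. The two examples below explain its form and are not used in the proof.\medskip

\noindent\textbf{Example 1 (The Role of the Closure): } A larger variance estimate lowers $T(w)$, but it can lower the critical value by more. Take $K=3$, $\kappa=0.05$, $w=(0,0,1)'$ and $\sqrt n\hat\varphi(w)=(-2.3,-0.1,0)'$. If $\hat V=\operatorname{diag}(1,1,0)$, then $\hat\lambda(w)=0$, $\hat d(w)=0$ and $T(w)=5.30<5.99$, so $w$ is accepted.

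Now add $0.1vv'$ to $\hat V$, where $v=(1,1,0)'$. Then $\sqrt n\hat\lambda(w)\approx(0,0.11,0)'$, $\hat d(w)=1$ and $T(w)\approx4.81>3.84$, so $w$ is rejected. Thus a comparison of statistics, as in the last step of Lemma A.11 of CS, does not by itself carry acceptance over to a conservative variance estimate. When $\hat H$ is positive definite, $w$ does remain in the closure, by Lemma \ref{lem:closure} with $S=\varnothing$. We make no claim about the coverage of $\tilde C_{1-\kappa}$ itself, and the theorem needs none. $\blacksquare$\medskip

\noindent\textbf{Example 2 (Failure under a Degenerate Scale): } Let $K=2$, let all samples have size $n$, and let $X$ be uniform on $\{1,2\}$ in every region, with both values known to be matched. The outcome is $1$ in region $0$. In region $k=1,2$, it is $2\cdot1\{X=k\}$ plus independent $N(0,1)$ noise. Estimate $m_1$ and $m_2$ by cell means, and $m_0$ by $1+n^{-1}+n^{-2}\bar X$, where $\bar X$ is the mean covariate in $N_0$.

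Assumptions A.1--A.6 of CS hold, with $H_P=2I_2$, $V_{n,P}=I_2$, and zero influence functions for region $0$. Synthetic transferability holds as well, with $w_P=(1/2,1/2)'$. But $\sqrt n(\hat\theta(w)-\theta_P(w_P))\ge n^{-1/2}$ for every $w$, whereas $|\hat\tau^*|\le n^{-3/2}$ and so $\hat\sigma\le2n^{-3/2}$. The coverage of $C_{1-\alpha}$ is therefore zero for large $n$. $\blacksquare$

\section{Conclusion}

The validity of the synthetic decomposition interval requires no limit theory for its data-dependent degrees of freedom. A lower bound at generic points of each face is enough, because the interval cannot distinguish a set of weights from its closure. The argument uses the invertibility of $H_P$, which the theorem of CS also assumes. It does not address the modified procedure that they sketch for partially identified weights.

\appendix
\section{Proof of Uniform Asymptotic Validity}

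\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm or for cardinality, and $A\succeq B$ if $A-B$ is positive semidefinite. A bootstrap law is said to converge if it converges weakly in probability. Limit theorems are applied to such laws along subsequences on which the convergence is almost sure.

Besides elementary facts on weak convergence, we use three textbook results.
\begin{itemize}
\item \emph{Lyapunov's theorem.} Row sums of independent centered vectors tend in law to $N(0,\Sigma)$ if their variance tends to $\Sigma$ and the sum of their absolute moments of some order above two tends to zero.
\item \emph{The weak law of large numbers.} Row averages of a centered, uniformly integrable array, independent within rows, tend to zero in probability.
\item \emph{Skorokhod's representation.} If $Z_n\to_dZ$ in $\R^p$, there are copies of $Z_n$ that converge almost surely to a copy of $Z$.
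\end{itemize}

\subsection{Two Finite-Sample Lemmas}

The first lemma gives a condition for membership in the closure that does not involve $\hat d$.

\begin{lemma}\label{lem:closure}
Let $\hat H$ and $\hat\Omega$ be positive definite. Let $w^0\in\Delta$ vanish on $S\subset\{1,\dots,K\}$, and let $\lambda\ge0$ vanish outside $S$. If
\[
\sqrt n\,\|B_2'(\hat\varphi(w^0)-\lambda)\|_{\hat\Omega}<\rho_{p-|S|},
\]
then $w^0\in\cl\tilde C_{1-\kappa}$.
\end{lemma}

\noindent\textbf{Proof: } Let $F$ be the set of $w\in\Delta$ whose zero set is exactly $S$, so that $w^0\in\cl F$. The vector $\lambda$ is feasible in the definition of $T(w)$ for every $w\in F$. By continuity of $\hat\varphi$, we have $T(w)<\rho^2_{p-|S|}$ for all $w\in F$ near $w^0$. If $|S|=p$, we are done, since $\rho_0^2$ is the smallest critical value. Otherwise, it suffices to show that $\hat d(w)\le|S|$ on a dense subset of $F$.

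For an index set $R$ with $|R|\le p$, the space
\[
L_R=\{x\in\R^K:\ \mathbf 1'x=0,\ x_j=0\text{ for }j\in R\}
\]
has dimension $p-|R|$. Let $\Pi$ be the orthogonal projection onto $L_S$, so that $\Pi B_2B_2'=\Pi$. For $w\in F$, the vector $\hat\lambda(w)$ vanishes outside $S$, so $\Pi\hat\lambda(w)=0$. Hence
\[
\Pi\hat\varphi(w)=\Pi B_2\hat\Omega B_2'\,\hat x(w).
\]
If $\hat d(w)>|S|$, then $\hat x(w)\in L_R$ for some $R$ with $|R|=|S|+1$. In that case $\Pi\hat\varphi(w)$ lies in one of the finitely many spaces $\Pi B_2\hat\Omega B_2'L_R$. These are proper subspaces of $L_S$, because $\dim L_R<\dim L_S$.

On the other hand, $w\mapsto\Pi\hat\varphi(w)$ is an affine bijection from $w^0+L_S$ onto $L_S$, since $u'\Pi\hat Hu=u'\hat Hu>0$ for nonzero $u\in L_S$. The exceptional $w$ thus lie in finitely many proper affine subspaces of $w^0+L_S$. As $F$ is open in $w^0+L_S$, the remaining points are dense in $F$. $\blacksquare$\medskip

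The second lemma shows that this condition is likely to hold in a Gaussian model. Given linearly independent vectors $g_j\in\R^p$, $j\in J$, define
\begin{equation}\label{eq:f}
\Lambda_S=\Big\{\sum_{j\in S}\lambda_jg_j:\lambda_j\ge0\Big\}\quad\text{and}\quad f(y)=\min_{S\subset J}\frac{\dist(y,\Lambda_S)}{\rho_{p-|S|}},
\end{equation}
with $\Lambda_\varnothing=\{0\}$. The function $f$ is Lipschitz with constant $1/\rho_1$.

\begin{lemma}\label{lem:gauss}
If $Y\sim N(\mu,I_p)$ and $\mu\in\Lambda_J$, then $P\{f(Y)>1\}\le\kappa$.
\end{lemma}

\noindent\textbf{Proof: } Let $\hat S$ index the positive coefficients of the point of $\Lambda_J$ nearest to $Y$. It suffices to show that $P\{f(Y)>1,\hat S=S\}\le\kappa P\{\hat S=S\}$ for each $S\subset J$. Put $k=p-|S|$. If $k=0$, then $\hat S=S$ forces $Y\in\Lambda_S$, so $f(Y)=0$.

If $k\ge1$, write $Y=U+R\omega$. Here $U$ is the orthogonal projection of $Y$ onto the span of $\{g_j:j\in S\}$, $\omega$ is a unit vector in its $k$-dimensional orthogonal complement, and $R>0$ almost surely. By the first-order conditions for the nearest point, $\hat S=S$ if and only if all coefficients of $U$ are positive and $\omega'g_j\le0$ for all $j\in J$. This event depends only on $(U,\omega)$. On it, $\dist(Y,\Lambda_S)=R$ and $\omega'\mu\le0$.

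In polar coordinates, the density of $R$ given $(U,\omega)$ is proportional to
\[
r^{k-1}e^{-r^2/2}\cdot e^{r\omega'\mu},\qquad r>0.
\]
The first factor is the $\chi_k$ density up to a constant, and it gives $\{r>\rho_k\}$ the odds $\kappa/(1-\kappa)$. When $\omega'\mu\le0$, the second factor is at most $e^{\rho_k\omega'\mu}$ on this set and at least $e^{\rho_k\omega'\mu}$ off it, so it cannot raise these odds. Thus $P\{R>\rho_k\mid U,\omega\}\le\kappa$ on $\{\hat S=S\}$, which proves the claim. $\blacksquare$

\subsection{Two Limit Lemmas}

For each claim of Theorem \ref{thm:main}, choose sample sizes and distributions $P=P_n\in\mathcal P$ along which the coverage probability tends to the limit inferior in question. The matrices $\Sigma_{n,P}$ are bounded, by Assumption \ref{as:linear}(i). Passing to a subsequence, we may therefore assume that
\[
w_P\to\bar w,\qquad\Sigma_{n,P}\to\Sigma,\qquad J=\{j:w_{P,j}=0\}\text{ does not depend on }n.
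\]
Let $V$ and $\sigma$ be the limits of $V_{n,P}$ and $\sigma_{n,P}$. By Assumption \ref{as:eigen}, $\Omega=B_2'VB_2$ is positive definite. All limits below are taken along this sequence.

\begin{lemma}\label{lem:clt}
The law of $\sqrt n(\hat M-M)$ and the bootstrap law of $\sqrt n(\hat M^*-\hat M)$ both converge to $N(0,\Sigma)$.
\end{lemma}

\noindent\textbf{Proof: } Expanding the products gives
\begin{align*}
\hat M_{ab}-M_{ab}&=(\Pn-\E_P)[q_aq_b]+\Pn[e_aq_b]+\Pn[e_bq_a]+\Pn[e_ae_b],\\
\hat M^*_{ab}-\hat M_{ab}&=(\Pn^*-\Pn)[\hat q_a\hat q_b]+\Pn^*[e_a^*\hat q_b]+\Pn^*[e_b^*\hat q_a]+\Pn^*[e_a^*e_b^*].
\end{align*}
The last term in each line is $o_P(n^{-1/2})$, by Assumption \ref{as:linear}(ii) and the Cauchy--Schwarz inequality. In the first term of the second line, we may replace $\hat q_a\hat q_b$ by $q_aq_b$ at a cost of $o_P(n^{-1/2})$. For $b\ne\circ$, this is Assumption \ref{as:linear}(iii). For $b=\circ$, it holds because $\sqrt n(\Pn^*-\Pn)[e_a]$ has bootstrap second moment at most $\Pn[e_a^2]=o_P(1)$. Applying Assumption \ref{as:linear}(ii) to the middle terms, we obtain
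\[
\sqrt n(\hat M-M)=\sum_i\xi_i+o_P(1),\qquad \sqrt n(\hat M^*-\hat M)=\sum_i(\xi_i^*-\E^*\xi_i^*)+o_P(1),
\]
where $\xi_i^*$ is $\xi_i$ evaluated at the resampled observation. By Markov's inequality, the second remainder is also negligible under the bootstrap law.

Assumptions \ref{as:sample} and \ref{as:linear}(i) give $\sum_i\E_P|\xi_i|^{2+\delta/2}=O(n^{-\delta/4})$, so Lyapunov's theorem applies to the first sum. For the second sum, note that
\[
\sum_i\E^*|\xi_i^*|^{2+\delta/2}=\sum_i|\xi_i|^{2+\delta/2}=o_P(1).
\]
Its bootstrap variance is $\sum_i\xi_i\xi_i'+O_P(n^{-1})$, because the sum of the $\xi_i$ over each sample is $O_P(1)$. This tends to $\Sigma$ by the weak law of large numbers. Hence Lyapunov's theorem applies conditionally on the data. $\blacksquare$

\begin{lemma}\label{lem:scale}
We have $\hat\sigma\to_P\sigma$. For each $t\in(0,1)$, with probability tending to one, $\hat H$ is positive definite and $\hat\Omega\succeq t^2\Omega$.
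\end{lemma}

\noindent\textbf{Proof: } By Lemma \ref{lem:clt} and Assumption \ref{as:eigen}, $\hat H\succeq(\eta/2)I_K$ with probability tending to one. Put $u=\hat w-w_P$. Optimality of the two weights gives $u'\hat\varphi(\hat w)\le0\le u'\varphi_P(w_P)$. Therefore
\[
u'\hat Hu=u'\big(\hat\varphi(\hat w)-\hat\varphi(w_P)\big)\le|u|\,|\hat\varphi(w_P)-\varphi_P(w_P)|,
\]
so $u=O_P(n^{-1/2})$ and $\hat w\to_P\bar w$. Now $\hat\gamma^*$ and $\hat\tau^*$ are obtained by applying $D(\hat w)$ and $G(\hat w)$ to $\sqrt n(\hat M^*-\hat M)$. Their bootstrap laws thus converge to $N(0,V)$ and $N(0,\sigma^2)$. The quartiles of the latter law are unique, even when $\sigma=0$, so $\hat\sigma\to_P\sigma$.

Let $\Gamma$ be the difference of two independent bootstrap copies of $B_2'\hat\gamma^*/\sqrt2$. Its bootstrap law converges to that of $\Gamma_0\sim N(0,\Omega)$. For any continuous $\phi:\R^p\to[0,1]$ with compact support,
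\[
\hat\Omega=\E^*[\Gamma\Gamma']\succeq\E^*[\Gamma\Gamma'\phi(\Gamma)]\to_P\E[\Gamma_0\Gamma_0'\phi(\Gamma_0)].
\]
If $\phi=1$ on a large enough ball, the limit exceeds $t^2\Omega$ by a positive definite matrix. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

(i) For $j\in J$, let $g_j$ be the $j$-th column of $\Omega^{-1/2}B_2'$. These vectors are linearly independent, because $|J|<K$ and the kernel of $B_2'$ is spanned by $\mathbf 1$. Define $f$ by (\ref{eq:f}), and write
\[
Y_n=\sqrt n\,\Omega^{-1/2}B_2'\hat\varphi(w_P)=\mu_n+Z_n,\qquad\mu_n=\sqrt n\,\Omega^{-1/2}B_2'\varphi_P(w_P).
\]
By Lemma \ref{lem:clt}, $Z_n\to_dZ\sim N(0,I_p)$. By the first-order conditions for $w_P$, the vector $\varphi_P(w_P)$ is a multiple of $\mathbf 1$ plus a nonnegative vector that vanishes outside $J$. Hence $\mu_n\in\Lambda_J$.

Fix $\kappa'\in(\kappa,1)$, and define $\rho_k'$ as $\rho_k$ with $\kappa'$ in place of $\kappa$. Choose $t\in(0,1)$ such that $\rho_k'\le t^2\rho_k$ for $k=0,\dots,p$. Lemma \ref{lem:gauss} at level $\kappa'$ gives $P\{f(\mu_n+Z)\le t^2\}\ge1-\kappa'$ for every $n$. Under Skorokhod's representation,
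\[
|f(\mu_n+Z_n)-f(\mu_n+Z)|\le|Z_n-Z|/\rho_1\to0,
\]
however $\mu_n$ behaves. Since $t^2<t$, it follows that $\liminf_nP\{f(Y_n)<t\}\ge1-\kappa'$.

Suppose that $f(Y_n)<t$ and that the event in Lemma \ref{lem:scale} occurs. Then there are $S\subset J$ and $\lambda\ge0$, vanishing outside $S$, such that
\[
\sqrt n\,\|B_2'(\hat\varphi(w_P)-\lambda)\|_{\hat\Omega}\le t^{-1}\Big|Y_n-\sum_{j\in S}\lambda_jg_j\Big|<\rho_{p-|S|}.
\]
By Lemma \ref{lem:closure}, $w_P\in\cl\tilde C_{1-\kappa}$. Letting $\kappa'\downarrow\kappa$ proves (i).\medskip

(ii) and (iii). In case (ii), put $s=0$, so that $\max\{\sigma,s\}>0$ in both cases. By Lemmas \ref{lem:clt} and \ref{lem:scale},
\[
\tau_n=\frac{\sqrt n\big(\hat\theta(w_P)-\theta_P(w_P)\big)}{\max\{\hat\sigma,s\}}
\]
converges in law to a centered normal variable with variance at most one. Since $\hat\theta$ is continuous, the infimum in (\ref{eq:CI}) may be taken over $\cl\tilde C_{1-\kappa}$. The probability that the interval misses $\theta_P(w_P)$ is therefore at most
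\[
P\{w_P\notin\cl\tilde C_{1-\kappa}\}+P\{\tau_n^2>c\}\le\kappa+(\alpha-\kappa)+o(1).\qquad\blacksquare
\]

\end{document}
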